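# The breakdown point of Gaussian determinantal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian determinantal process (GDP) of Ghosh and Rigollet encodes directionality in a scattering matrix, which can be estimated from clean data at a nearly parametric rate. We determine how much corruption this conclusion survives. For a GDP of unit intensity in dimension $d\ge2$, the largest fraction of adversarial insertions and deletions that an estimator can tolerate is $d^{-1/e}e^{-d/e}$, up to universal constants. Below this level we find the order of the optimal large-sample error, and attain it using maximum matchings. Above it, no sample size suffices to detect a spike of any strength.

Changing the kernel improves only the base of the exponential. Every determinantal process of unit intensity with a Hermitian translation-invariant kernel can be made exactly Poisson by editing, on average, a fraction at most $\frac\pi2(16/27)^{d/4}$ of its points. In high dimension, the Fermi-ball process attains this bound up to a factor $O(d^4)$.

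**Significance.** Repulsion between data points has been proposed as an alternative to variance for finding informative directions. We show that in Gaussian determinantal models an exponentially small proportion of well-chosen deletions hides these directions, however large the data set. We also identify a kernel whose resistance has the best possible exponential rate among Hermitian translation-invariant kernels.

---

Determinantal point processes (DPPs) are tractable models of data whose points repel one another. Ghosh and Rigollet [1] proposed using the directions of longest-ranged repulsion for dimension reduction, as an alternative to Principal Component Analysis. Their model has a scattering matrix $\Sigma$. When its norm is bounded, they estimate it from about $n$ points at the rate $d^2(c\sqrt{\log n})^{d+1}/\sqrt n$. They ask whether the dependence on $d$ can be improved, and what happens for other kernels.

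In [1] the model serves as an ansatz for data that need not follow it exactly. It is therefore natural to ask whether the guarantees extend to data in which a small fraction of the points is wrong. The largest tolerable fraction is called the *breakdown point* [2]. For the covariance matrix of independent Gaussian observations it is bounded below in all dimensions [3]. We show that for GDPs it is exponentially small, and we find its exact order. This curse of dimensionality persists with unlimited data and unlimited computation.

Robust inference for DPPs has been studied for the intensity [4] and for repeated observations of a process [5]. The work closest to ours compares DPPs with Poisson processes. Baccelli and O'Reilly [6] and Møller and O'Reilly [7] quantify repulsion through $\int|K|^2$, where $K$ is the kernel. This equals $2^{-d/2}$ for a GDP and $1$ for a projection kernel. The domination theorem of Georgii and Yoo [8] implies that editing a fraction $O(2^{-d/2})$ of the points makes a GDP Poisson, but it gives nothing for projection kernels. Decreusefond and Vasseur [9] bound such editing costs by Papangelou intensities, and [10, 11] bound the cost between two DPPs by the difference of their spectra.

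Our results show that $\int|K|^2$ does not give the right scale. The true cost is exponentially smaller for the Gaussian kernel, and it is exponentially small even for projections. Complete proofs are in the Supporting Information (SI). Throughout, $d\ge2$, the letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## Corrupted determinantal processes

Call $\varphi:\mathbb R^d\to[0,1]$ *admissible* if it is measurable and $\int\varphi=1$. Put
$$K(x)=\int\varphi(\omega)e^{2\pi i\langle x,\omega\rangle}\,d\omega .$$
The correlation functions $\rho_k=\det[K(x_i-x_j)]_{i,j\le k}$ define a stationary DPP of unit intensity, with law $\mathbb P_\varphi$. Let $\Pi$ be the Poisson law of unit intensity.

Write $A=2\pi\Sigma$. The normalization of [1] says that $A$ belongs to the set $\mathcal S$ of positive definite matrices of determinant one. The GDP law $\mathbb P_A$ is given by
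$$K_A(x)=e^{-\pi x^\top A^{-1}x},\qquad \varphi_A(\omega)=e^{-\pi\omega^\top A\omega}.$$
We measure errors in the affine-invariant metric
$$\delta(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_{\rm F}.$$

Let $X$ be the set of points in the ball $B(R)$, and let $n=|B(R)|$ be their expected number. An *$\varepsilon$-corruption* of $X$ is a random finite set $Y$ with $|X\triangle Y|\le\varepsilon n$. It may depend on $X$, on $A$ and on extra randomness. The corresponding distance between two laws on a window $W$ is
$$\mathsf D_W(\mathbb P,\mathbb Q)=\frac1{|W|}\inf\mathbb E|X\triangle X'|,$$
where the infimum is over couplings of $X\sim\mathbb P$ and $X'\sim\mathbb Q$.

The relevant scale is
$$\varepsilon_d:=\exp\big(-2\,\Gamma(1+d/2)^{2/d}\big)\sim(\pi d)^{-1/e}e^{-d/e}.$$
This is the value of $1-\rho_2$ for the isotropic GDP at the radius of the ball of unit volume, which is the typical distance between nearest neighbors.

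Set $\mathcal S_R=\{A\in\mathcal S:\|A\|_{\rm op}\le R^2/d^2\}$. Our main result (Theorem 4 in SI) is that for all $A\in\mathcal S_R$ and $A'\in\mathcal S$,
$$\mathsf D_{B(R)}(\mathbb P_A,\Pi)\asymp\varepsilon_d,\qquad \mathsf D_{B(R)}(\mathbb P_A,\mathbb P_{A'})\asymp\varepsilon_d\min\{1,\delta(A,A')\}.\tag{1}$$
The upper bounds hold for every $A\in\mathcal S$ and every $R$.

## Statistical estimation

The estimator of [1] is a sum over nearby pairs, so two clusters of $o(n)$ inserted points can move it arbitrarily far. We count *disjoint* pairs instead.

Let $r(v)$ be the radius of the ball of volume $v$, and fix a small universal $v>0$. For $A,A'\in\mathcal S$, join two points when their difference lies in
$$D_{A,A'}=\{x:\ x^\top A^{-1}x\le r(v)^2,\ K_{A'}(x)\le K_A(x)\}.$$
Let $\nu_{A,A'}$ be the size of a maximum matching in this graph. Inserting or deleting a point changes it by at most one.

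For a suitable finite net $\mathcal N\subset\mathcal S_R$, define a minimum distance estimator in the manner of [12, 13]:
$$\hat A\in\arg\min_{A\in\mathcal N}\ \max_{A_1,A_2\in\mathcal N}\big|\nu_{A_1,A_2}(Y)-\mathbb E_A\nu_{A_1,A_2}(X)\big|.\tag{2}$$
We make no claim of computational efficiency.

Suppose that $R\ge2d$, $A\in\mathcal S_R$ and $\varepsilon+d\sqrt{(\log n)/n}\le c\varepsilon_d$. Then, with probability at least $1-1/n$ (Theorem 8 in SI),
$$\delta(\hat A,A)\le\frac C{\varepsilon_d}\Big(\varepsilon+d\sqrt{\frac{\log n}n}\Big).\tag{3}$$
For bounded $\|\Sigma\|_{\rm op}$ this also controls the Frobenius error, with a power of $\log n$ that does not grow with $d$.

The same theorem shows that the term $\varepsilon/\varepsilon_d$ cannot be improved. When $\varepsilon\ge C\varepsilon_d$, any two scattering matrices can be confused, even by an adversary who only deletes points.

Define the breakdown point as the supremum of those $\varepsilon$ for which some estimator has error bounded in probability as $R\to\infty$, uniformly over $\mathcal S_R$ and over corruptions. The diameter of $\mathcal S_R$ diverges, so **the breakdown point lies between $c\varepsilon_d$ and $C\varepsilon_d$.**

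## The spiked model

The spiked model of [1] is
$$A_{\lambda,u}=(1+\lambda)^{-1/(d-1)}(I-uu^\top)+(1+\lambda)uu^\top,\qquad\|u\|=1.$$
In this section $d$, $\lambda>0$ and $\varepsilon>0$ are fixed.

### Detection

We have $\delta(I,A_{\lambda,u})=\sqrt{d/(d-1)}\,\log(1+\lambda)$. Theorem 8 therefore gives the following threshold.

- If $\varepsilon\le c\varepsilon_d\min(1,\lambda)$, reject isotropy when $\delta(\hat A,I)>\frac12\log(1+\lambda)$. Both error probabilities tend to zero as $R\to\infty$.
- If $\varepsilon\ge C\varepsilon_d\min(1,\lambda)$, the two worst-case error probabilities of any test sum to at least $9/10$. This holds for every $R$, even when $u$ is known.

### Estimation

For $\lambda\le1$ the eigenvalues of $A_{\lambda,u}$ lie in $[1/2,2]$, so
$$\delta(A_{\lambda,u},A_{\lambda,u'})\asymp\|A_{\lambda,u}-A_{\lambda,u'}\|_{\rm F}\asymp\lambda|\sin\measuredangle(u,u')|.$$
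Choose $\hat u$ to minimize $\delta(\hat A,A_{\lambda,\hat u})$. By Theorem 8, with probability tending to one,
$$|\sin\measuredangle(\hat u,u)|\le C\min\Big\{1,\frac{\varepsilon}{\lambda\varepsilon_d}\Big\}.$$
By the same theorem, every estimator makes an error of this order with probability at least $9/20$ in the worst case.

## General kernels

A GDP is only weakly repulsive in high dimension, so one might hope that a more repulsive kernel removes the difficulty. However, for every admissible $\varphi$ and every $R$ (Theorem 2 in SI),
$$\mathsf D_{B(R)}(\mathbb P_\varphi,\Pi)\le\frac\pi2\Big(\frac{16}{27}\Big)^{d/4}\|\varphi\|_2\le\frac\pi2\Big(\frac{16}{27}\Big)^{d/4}.\tag{4}$$
The constant is explicit. In dimension $30$, that of the breast cancer data analyzed in [1], it shows that fewer than two edits per ten thousand points, on average, turn any GDP into a Poisson process.

The base in (4) is optimal. Let $\varphi$ be the indicator of the ball of unit volume, which gives the Fermi-ball process [14]. For all large $d$ (Theorem 3 in SI),
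$$\liminf_{R\to\infty}\mathsf D_{B(R)}(\mathbb P_\varphi,\Pi)\ge c\,d^{-4}\Big(\frac{16}{27}\Big)^{d/4}.\tag{5}$$
The same bound separates this process from its sufficiently anisotropic linear images. The best kernel thus raises the base from $e^{-1/e}\approx0.692$ to $(16/27)^{1/4}\approx0.877$.

## Conclusion

The guarantees of [1] can be made robust to a fraction of errors of order $\varepsilon_d$, and no further. No admissible kernel avoids an exponential decay.

Other repulsive processes can stay far from Poisson. Consider a Matérn hard-core process of unit intensity that forbids distances below $r(1/2)$. A Poisson process in a large ball has on average at least $cn$ isolated pairs within that distance. The two laws therefore remain at distance at least $c$ in every dimension.

We leave open the polynomial gap between (4) and (5), and whether (3) can be attained in time polynomial in $n$ and $d$.

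---

# Supporting Information

## 1. Preliminaries

A window $W$ is a convex body, and $n=|W|$. A function $F$ of finite sets is *Lipschitz* if $|F(S)-F(S')|\le|S\triangle S'|$. We use $\preceq$ for the operator order and $\le$ for pointwise inequalities. The kernel of an operator power $J^k$ is written $J^k(x,y)$.

We use the following published results.

**(T1)** [15, Theorem 1.14] The quantity $n\mathsf D_W(\mathbb P,\mathbb Q)$ is the supremum of $|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|$ over bounded measurable Lipschitz $F$.

**(T2)** [16, 17] If $0\preceq\mathcal K\preceq\mathcal K'\preceq1$ are trace class, their DPPs admit a coupling with $X\subset X'$. In that coupling $\mathbb E|X\triangle X'|=\operatorname{tr}(\mathcal K'-\mathcal K)$.

**(T3)** [18, Theorem 3.5] For a Hermitian DPP with $\mathbb E|X|=n$ and a Lipschitz $F$,
$$\mathbb P(|F-\mathbb EF|\ge a)\le5\exp\big(-a^2/(16(a+2n))\big).$$

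**(T4)** [19] For $2\le q<\infty$,
$$\|\hat f\|_q^q\le\beta_q^{d/2}\|f\|_{q/(q-1)}^q,\qquad\beta_q=\frac1q\Big(\frac q{q-1}\Big)^{q-1}.$$
In particular $\beta_3=3/4$, $\beta_4=16/27$ and $\beta_6=0.41472$.

**(T5)** [20] Let $H$ be a symmetric $N\times N$ matrix with zero diagonal, $N\ge3$. Let $H'$ be the principal submatrix obtained by keeping each index independently with probability $p$. For $q=2\log N$,
$$(\mathbb E\|H'\|_{\rm op}^q)^{1/q}\le C\Big(q\max_{i,j}|H_{ij}|+\sqrt{pq}\,\max_j\|H_{\cdot j}\|_2+p\|H\|_{\rm op}\Big).$$

We also use the standard formulas for Janossy densities and Laplace functionals of DPPs [21]. For a Hermitian DPP and bounded real $f$, one has
$$\operatorname{Var}\sum_{x\in X}f(x)\le\int f^2\rho_1,\qquad\mathbb E\,e^{\sum_{x\in X}f(x)}\le\exp\int(e^f-1)\rho_1.\tag{6}$$

## 2. Comparison of birth rates

Fix an admissible $\varphi$, and let $\mathcal K$ be the operator with kernel $K(x-y)$ on $L^2(W)$. It is trace class and $\|\mathcal K\|<1$. Indeed, an eigenfunction with eigenvalue $1$ would have an entire Fourier transform vanishing outside $\{\varphi=1\}$, a set of finite measure. The kernel is strictly positive definite, because a nontrivial exponential sum vanishes only on a null set.

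Give the points of $X$ independent uniform marks in $[0,1]$. Let $X_t$ consist of those with mark at most $t$. It is a DPP with kernel $t\mathcal K$. For a finite set $S$, define
$$J=\mathcal K(1-t\mathcal K)^{-1},\qquad M^S(x,y)=J(x,y)-J(x,S)J(S,S)^{-1}J(S,y),\qquad b_t(x,S)=M^S(x,x).$$
Such conditional kernels and their martingale property appear in [22, 23]. We derive the facts we need.

Write $dS=\sum_k\frac1{k!}dx_1\cdots dx_k$, let $p$ be the Janossy density of $X$, and set
$$q_t(S)=\int p(S\cup U)(1-t)^{|U|}\,dU.$$
Then $X_t$ has density $t^{|S|}q_t(S)$. Hence $q_t(S)=\det(1-t\mathcal K)\det J(S,S)$ and $b_t(x,S)=q_t(S\cup x)/q_t(S)$.

Moreover $\partial_tq_t(S)=-\int q_t(S\cup y)\,dy$. For $G_t$ bounded together with its $t$-derivative, this gives
$$\frac d{dt}\mathbb EG_t(X_t)=\mathbb E\Big[\partial_tG_t(X_t)+\int_Wb_t(y,X_t)\big(G_t(X_t\cup y)-G_t(X_t)\big)dy\Big].\tag{7}$$
Thus $b_t$ is the rate at which points are born.

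Given $X_t=S$, the set $X\setminus S$ has correlation functions $U\mapsto(1-t)^{|U|}q_t(S\cup U)/q_t(S)$. It is therefore a DPP with kernel $(1-t)M^S$. With $a_y=M^S(\cdot,y)/\sqrt{b_t(y,S)}$ for $y\notin S$, we have
$$M^S-M^{S\cup y}=a_y\otimes a_y\preceq M^S\preceq J\preceq\frac{\mathcal K}{1-t}.\tag{8}$$

Finally, $b_t(x,S)$ is the minimum of the quadratic form of $J$ over the measures $\mu=\delta_x-\sum_{y\in S}c_y\delta_y$. Its derivative in a parameter is thus the quadratic form of the derivative of $J$, evaluated at the minimizer. We call this the *envelope formula*. At the minimizer $J\mu=M^S(\cdot,x)$, and $\partial_tJ=J^2$. Hence
$$\partial_tb_t(x,S)=\int_W|M^S(x,y)|^2dy=\int_Wb_t(y,S)|a_y(x)|^2dy.\tag{9}$$
We abbreviate $b_t(x,X_t)$ to $b_t(x)$. By (7)–(9), $\mathbb Eb_t(x)=1$.

**Lemma 1.** *Let $\varphi,\varphi'$ be admissible, with birth rates $b,b'$, and let $X\sim\mathbb P_\varphi$. Then*

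1. $n\mathsf D_W(\mathbb P_\varphi,\Pi)\le\int_0^1\!\int_W\mathbb E|b_t(x,X_t)-1|\,dx\,dt$;
2. $n\mathsf D_W(\mathbb P_\varphi,\mathbb P_{\varphi'})\le2\int_0^1\!\int_W\mathbb E|b_t(x,X_t)-b'_t(x,X_t)|\,dx\,dt$;
3. $\mathsf D_W(\mathbb P_\varphi,\mathbb P_{\varphi'})\le\|\varphi-\varphi'\|_1$.

The first bound is an average over thinnings of the one in [9], which uses $t=1$. The third is the continuous form of a bound in [10].

*Proof.* Let $F$ be bounded and Lipschitz, and use primes for the second process. Put
$$G_t(S)=\mathbb E[F(X')\mid X'_t=S]=\frac1{q'_t(S)}\int F(S\cup U)p'(S\cup U)(1-t)^{|U|}dU.$$
Differentiation gives $\partial_tG_t(S)=-\int b'_t(y,S)(G_t(S\cup y)-G_t(S))\,dy$. Since $G_1=F$ and $G_0(\emptyset)=\mathbb EF(X')$, (7) yields
$$\mathbb EF(X)-\mathbb EF(X')=\int_0^1\!\!\int_W\mathbb E\big[(b_t-b'_t)(y,X_t)\,\big(G_t(X_t\cup y)-G_t(X_t)\big)\big]dy\,dt.$$

If $X'$ is Poisson, then $b'=1$ and the law of the remaining points does not depend on $S$. The increments of $G_t$ are then at most $1$ in absolute value.

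If $X'$ is determinantal, (8) shows that the two conditional kernels are ordered and that their traces differ by at most $1$. By (T2) the increments are at most $2$.

Now (T1) gives the first two claims. For the third, apply (T2) to $\min(\varphi,\varphi')$ and each of $\varphi,\varphi'$. ∎

## 3. Distance to the Poisson process for general kernels

**Theorem 2.** *For every admissible $\varphi$ and every window $W$,*
$$\mathsf D_W(\mathbb P_\varphi,\Pi)\le\tfrac\pi2(16/27)^{d/4}\|\varphi\|_2 .$$

*Proof.* A birth at $y$ lowers $b_t(x)$ by $|a_y(x)|^2$. By (7) and (9),
$$\frac d{dt}\int_W\mathbb E\,b_t(x)^2dx=\mathbb E\int_Wb_t(y)\,\|a_y\|_{L^4(W)}^4\,dy.$$
Write $\mathcal K=\mathcal T\mathcal T^*$, where $\mathcal Tu$ is the restriction to $W$ of the inverse Fourier transform of $\sqrt\varphi\,u$. By (8) and Douglas's factorization lemma, $a_y=\mathcal Tu$ for some $u$ with $\|u\|_2^2\le(1-t)^{-1}$. Then (T4) and Hölder's inequality give
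$$\|a_y\|_4^4\le\beta_4^{d/2}\|\sqrt\varphi\,u\|_{4/3}^4\le\beta_4^{d/2}\|\varphi\|_2^2\,(1-t)^{-2}.$$
Since $b_0=1$ and $\mathbb Eb_t=1$, integration gives
$$\frac1n\int_W\mathbb E(b_t(x)-1)^2dx\le\beta_4^{d/2}\|\varphi\|_2^2\,\frac t{1-t}.$$
Apply Lemma 1, Cauchy–Schwarz and $\int_0^1\sqrt{t/(1-t)}\,dt=\pi/2$. ∎

**Theorem 3.** *Let $\varphi$ be the indicator of the centered ball of unit volume, and let $d$ exceed a universal constant. Then (5) holds. It also holds with $\Pi$ replaced by $\mathbb P_{\varphi(A^{1/2}\cdot)}$, for every $A\in\mathcal S$ whose norm exceeds a threshold depending only on $d$.*

*Proof.* We construct a pair statistic that is nearly Lipschitz on typical configurations.

*Step 1: a test function.* Let $r=r(1)\in[1/2,\sqrt d/2]$ and $\kappa=\int K^4=\int(\varphi*\varphi)^2$. For $\|\omega\|\le2r/\sqrt3$, the intersection of the ball with its translate by $\omega$ contains a cone of base radius $r\sqrt{2/3}$ and height $r(1-1/\sqrt3)$. Hence $\varphi*\varphi\ge cd^{-1}(2/3)^{d/2}$ on a set of volume $(4/3)^{d/2}$, and
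$$\kappa\ge cd^{-2}\beta_4^{d/2}.\tag{10}$$

Put $g=K^2/\sqrt\kappa$. Both $g$ and $\hat g$ are nonnegative and have unit $L^2$ norm. By (T4),
$$\int g^3\le\kappa^{-3/2}\beta_6^{d/2},\qquad\int\hat g^3\le\kappa^{-3/2}\beta_3^{d/2}\|K\|_3^6\le\kappa^{-3/2}\beta_3^{3d/2}.$$
Both bounds tend to zero as $d\to\infty$, because $\beta_6<\beta_3^3<0.43<\beta_4^{3/2}$.

Define $g_1=(g-1)_+$, $\hat g_2=(\hat g-1)_+$ and $h=g-g_1-g_2$. The function $h$ is real and even. Since $(s-1)_+\le s^2$, we have $\|g_1\|_1,\|\hat g_2\|_1\le1$. Therefore, for large $d$,
$$\|h\|_\infty,\ \|\hat h\|_\infty,\ \|h\|_2\le2,\qquad\int hg\ge1-\int g^3-\int\hat g^3\ge\frac34.\tag{11}$$
The transforms $\hat g,\hat g_2$ are supported in $B(2r)$. So $h$ has Lipschitz constant at most $4\pi r(\kappa^{-1/2}+1)\le2^d$.

Take $W=[0,2^d]^d$, so that $n=2^{d^2}$. The divergence theorem gives $\|x\||K(x)|\le d/(2\pi r)\le d$. Also $1-|W\cap(W+x)|/n\le2^{-d}\sqrt d\,\|x\|$. Thus, for large $d$,
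$$\frac1n\iint_{W^2}(hK^2)(x-y)\,dx\,dy\ge\frac34\sqrt\kappa-2^{-d}d^{3/2}\|h\|_2\|K\|_2\ge\frac12\sqrt\kappa.\tag{12}$$

*Step 2: regular configurations.* For a finite $Y\subset W$, let
$$H_Y=\big(h(x-y)\mathbf 1_{x\ne y}\big)_{x,y\in Y},\qquad\phi_Y(x)=\sum_{y\in Y}h(x-y)-\frac12\int_Wh(x-y)\,dy.$$
Call $Y$ *regular* if $\|H_Y\|_{\rm op}$ and $\sup_W|\phi_Y|$ are at most $C_1d^3$, for a large universal $C_1$. We claim that $Y=X_{1/2}$ is regular with probability $1-O(n^{-6})$, whether $X$ is Poisson or any admissible DPP.

By (8), birth rates are at most $2$ for $t\le1/2$. So $Y$ can be realized inside a Poisson process $Z$ of unit intensity (see also [8]).

Divide $W$ into $N=n^{4d+1}$ cubes of side $n^{-4}$, and note that $\log N\le Cd^3$. With probability $1-O(n^{-6})$, we have $|Z|\le2n$ and no cube contains two points of $Z$. Moving points to the centers of their cubes changes each value of $h$ by at most $n^{-3}$.

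Let $H$ be the matrix associated with the set of all centers. The cubes are occupied independently, with probability $p\le n/N$. Comparing with the integral operator of $h$ and using (11) gives
$$p\|H\|_{\rm op}\le3,\qquad\sqrt p\,\max_j\|H_{\cdot j}\|_2\le3.$$
By (T5) and Markov's inequality, the occupied submatrix has norm at most $C\log N$, except with probability $N^{-2}$. This bounds $H_Z$, and hence its principal submatrix $H_Y$.

Next, (6) and (11) give $\mathbb E\,e^{\pm\phi_Y(x)/2}\le e^{1/2}$ for each $x$. A union bound over the centers, followed by rounding, bounds $\sup_W|\phi_Y|$. This proves the claim.

*Step 3: separation.* Set
$$F(Y)=\sum_{x\ne y\in Y}h(x-y)-\sum_{x\in Y}\int_Wh(x-y)\,dy.$$
For $U\subset Y$,
$$F(Y)-F(Y\setminus U)=2\sum_{x\in U}\big(\phi_Y(x)-h(0)\big)-\mathbf 1_U^\top H_Y\mathbf 1_U.$$
If $Y$ and $Y'$ are regular, comparing each with $Y\cap Y'$ gives $|F(Y)-F(Y')|\le Cd^3|Y\triangle Y'|$.

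Take any coupling of $X\sim\mathbb P_\varphi$ and $X'\sim\Pi$, and give common points the same mark. Put $Y=X_{1/2}$ and $Y'=X'_{1/2}$. Both $F(Y)$ and $F(Y')$ have second moment $O(n^4)$, so irregular configurations contribute $O(1/n)$ to their means. By (12),
$$\frac{n\sqrt\kappa}8\le\mathbb EF(Y')-\mathbb EF(Y)\le Cd^3\,\mathbb E|X\triangle X'|+\frac Cn.$$
With (10), this gives the desired bound on $W$. A large ball is filled, up to a vanishing fraction, by nonoverlapping translates of $W$. Summing over them proves (5).

If instead $X'\sim\mathbb P_{\varphi(A^{1/2}\cdot)}$, then $\mathbb EF(Y')$ changes by at most $\frac n2\int_{W-W}K(A^{-1/2}x)^2dx$. This integral is the mass that the isotropic probability density $K^2$ gives to $A^{-1/2}(W-W)$. That set lies in a slab whose width tends to zero as $\|A\|_{\rm op}\to\infty$. The mass therefore tends to zero, and the same argument applies. ∎

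## 4. Distance between Gaussian DPPs

**Theorem 4.** *For all $d\ge2$, all $A,A'\in\mathcal S$ and every window $W$,*
$$\mathsf D_W(\mathbb P_A,\Pi)\le C\varepsilon_d,\qquad\mathsf D_W(\mathbb P_A,\mathbb P_{A'})\le C\varepsilon_d\min\{1,\delta(A,A')\}.$$
*If $W=B(R)$ and $A\in\mathcal S_R$, the reverse inequalities hold with $c$ in place of $C$.*

The theorem follows from Lemmas 5–7 below and the triangle inequality.

Volume-preserving linear maps preserve both $\delta$ and $\mathsf D$, provided the window is transformed too. In each proof we may thus take $A=I$. We write $K=K_I$ and $\varphi=\varphi_I$.

Put $\gamma=\frac4d\Gamma(1+d/2)^{2/d}$, so that $\pi r(u)^2=\frac{\gamma d}4u^{2/d}$. We have $2/e\le\gamma\le2$, and $\gamma\to2/e$ as $d\to\infty$. Fix a universal $d_0\ge20$ such that $0.7\le\gamma\le0.8$ for $d\ge d_0$.

The value of $K^2$ at radius $r(u)$ is $w(u)=\exp(-\frac{\gamma d}2u^{2/d})$, and $w(1)=\varepsilon_d$. The inequality $e^s\ge1+s$ gives
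$$w(u)\le\varepsilon_du^{-\gamma}\quad(u>0),\qquad w(u)\le w(v)(u/v)^{-\gamma}\quad(0<u\le v\le1).\tag{13}$$
For $\theta$ uniform on the unit sphere and $Q$ symmetric,
$$\mathbb E(\theta^\top Q\theta)^2=\frac{2\|Q\|_{\rm F}^2+(\operatorname{tr}Q)^2}{d(d+2)}.\tag{14}$$

Fix a symmetric $H$ with $\operatorname{tr}H=0$ and $\|H\|_{\rm F}=1$, and put $\dot K(x)=\pi x^\top Hx\,K(x)$. Let $f$ be $K^2$ or $K\dot K$, and let $d\ge d_0$. By (14), the root mean square of $f$ at radius $r(u)$ is at most $\max(1,u^{2/d})w(u)$. By (13), its $L^1$ norm inside $B(r(1))$ is at most $5\varepsilon_d$, and its $L^2$ norm outside is at most $\sqrt5\,\varepsilon_d$. Using (6) for the outer part, we obtain
$$\mathbb E|\Lambda_f(x)|\le C\varepsilon_d,\qquad\Lambda_f(x):=\sum_{y\in X_t}f(x-y)-t\int_Wf(x-y)\,dy.\tag{15}$$

Write $Z\approx Z'$ if $\mathbb E|Z-Z'|\le Cd^26^{-d/4}$. Such errors are $O(\varepsilon_d)$, because $6^{-1/4}<0.64<e^{-1/e}$.

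### 4.1. Control of the birth rate

**Lemma 5.** $\mathsf D_W(\mathbb P_A,\Pi)\le C\varepsilon_d$.

*Proof.* Since $\mathsf D\le2$, we may assume $d\ge d_0$. Times $t>1-e^{-d}$ contribute at most $2e^{-d}$ in Lemma 1, so let $t\le1-e^{-d}$.

We have $J=\sum_{l\ge1}t^{l-1}\mathcal K^l$ and $0\le\mathcal K^l(x,y)\le l^{-d/2}e^{-\pi\|x-y\|^2/l}$. Consequently
$$0\le J-\mathcal K\le J^2,\qquad\int_WJ(x,y)\,dy\le e^d,\qquad J^k(x,x)\le\sum_{l\ge k}\binom{l-1}{k-1}l^{-d/2}\le Ck^{-d/2}\tag{16}$$
for $k\le6$. For a kernel $G$, put $[G]=\sup_x\|G(x,\cdot)\|_{L^2(W)}$. Then $[J^k]\le C(2k)^{-d/4}$ for $k\le3$.

Let $e_y=J^{1/2}(\cdot,y)\in L^2(W)$, so that $\langle e_y,e_z\rangle=J(y,z)$ and $\int e_y\otimes e_y\,dy=J$. Let $P$ be the orthogonal projection onto the span of $\{e_y:y\in X_t\}$, and put $T=\sum_{y\in X_t}e_y\otimes e_y$. Then $b_t(x)=\|(1-P)e_x\|^2$ and $PT=TP=T$.

We use the identity
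$$\mathbb EP=t\mathcal K,\tag{17}$$
whose finite-dimensional form is known [24]. To prove it, fix $u\in L^2(W)$. The Gram determinant of $(e_y)_{y\in X_t}$ for the form $1+u\otimes u$ equals $(1+\|Pu\|^2)\det J(X_t,X_t)$. The Fredholm expansion and the density of $X_t$ then give
$$1+\mathbb E\|Pu\|^2=\frac{\det\big(1+tJ^{1/2}(1+u\otimes u)J^{1/2}\big)}{\det(1+tJ)}=1+t\langle u,\mathcal Ku\rangle .$$

By (17), $\mathbb E\|Pe_x\|^2\le tJ^2(x,x)$. Direct computation, using $\rho_2\le1$ and (16), gives
$$\mathbb E\langle e_x,Te_x\rangle=tJ^2(x,x),\qquad\mathbb E\|Te_x\|^2\le t(1+C2^{-d/2})J^2(x,x)+J^3(x,x).$$
The leading terms cancel in $(P-T)^2=P-2T+T^2$. Hence
$$\mathbb E\|Pe_x\|^2\le C2^{-d/2},\qquad\mathbb E\|(P-T)e_x\|^2\le C3^{-d/2}.\tag{18}$$

Since $\langle e_x,(P-T)e_x\rangle=\langle Pe_x,(P-T)e_x\rangle$, Cauchy–Schwarz gives
$$\|Pe_x\|^2\approx\sum_{y\in X_t}J(x,y)^2\approx\sum_{y\in X_t}K(x-y)^2 .$$
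The second error is at most $2[J][J^2]\le C8^{-d/4}$. Since $b_t(x)=J(x,x)-\|Pe_x\|^2$ has mean $1$, centering yields $b_t(x)-1\approx-\Lambda_{K^2}(x)$. Conclude with (15) and Lemma 1. ∎

### 4.2. Control of its derivative

**Lemma 6.** $\mathsf D_W(\mathbb P_A,\mathbb P_{A'})\le C\varepsilon_d\,\delta(A,A')$.

*Proof.* It suffices to show, for every window and every $H$ as above, that
$$\limsup_{s\to0}|s|^{-1}\mathsf D_W(\mathbb P_I,\mathbb P_{e^{sH}})\le C\varepsilon_d.\tag{19}$$
Indeed, linear invariance gives the same local bound at every point of the path $s\mapsto e^{sH}$. For a suitable $H$, this path reaches $A'$ at $s=\delta(I,A')$.

Put $\dot\varphi(\omega)=-\pi\omega^\top H\omega\,\varphi(\omega)$, the Fourier transform of $\dot K$. For $d<d_0$, (19) follows from Lemma 1(3), since $\|\dot\varphi\|_1\le d/2$. Assume $d\ge d_0$.

*Step 1: truncation.* Let $\psi=\dot\varphi\,\mathbf 1\{\pi\|\omega\|^2\le d^2\}$, and let $V$ be its inverse Fourier transform. By symmetry, $V(0)=\int\psi=0$. Gaussian tail bounds give
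$$\|\dot\varphi-\psi\|_1+\|\dot K-V\|_2\le Ce^{-d^2/16},\qquad|V|\le d^2K+\zeta,\qquad\|\zeta\|_2\le Ce^{-d^2/16},\tag{20}$$
where $\zeta=|V-\dot K|+|\dot K|\mathbf 1\{\pi\|x\|^2>d^2\}$.

Put $m=1+d^2$. The inequality $u\le(1+u)(1-e^{-u})$ gives $|\psi|\le m\varphi(1-\varphi)$. So $\varphi+s\psi$ is admissible for $|s|\le1/(2m)$. By Lemma 1(3) and (20), we may replace $\mathbb P_{e^{sH}}$ in (19) by $\mathbb P_{\varphi+s\psi}$.

Let $\dot J$ and $\dot b$ be the derivatives at $s=0$ along this new path. Let $\mathcal V$ and $\dot{\mathcal K}$ be the operators of $V$ and $\dot K$ on $W$. The compression of a square dominates the square of the compression, so $\pm\mathcal V\preceq m(\mathcal K-\mathcal K^2)$. Therefore
$$\dot J=(1+tJ)\mathcal V(1+tJ),\qquad\pm\dot J\preceq m\mathcal K(1-\mathcal K)(1-t\mathcal K)^{-2}\preceq mJ.$$
It follows that $\dot J(x,y)=\langle e_x,Le_y\rangle$ for a self-adjoint $L$ with $\|L\|\le m$. The envelope formula gives
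$$\dot b_t(x)=\langle(1-P)e_x,L(1-P)e_x\rangle=\dot J(x,x)-2\langle Le_x,Pe_x\rangle+\langle Pe_x,LPe_x\rangle.\tag{21}$$
In particular $|\dot b_t|\le mb_t$.

The same argument at any $|s|\le1/(2m)$ bounds $|\partial_s\log b_t|$ by $4m$. This justifies dominated convergence in Lemma 1(2). Times $t>1-e^{-d}$ contribute at most $2me^{-d}$. It remains to prove $\mathbb E|\dot b_t(x)|\le C\varepsilon_d$ for $t\le1-e^{-d}$.

*Step 2: kernel estimates.* Let $\mathcal Z$ be the operator of $\zeta$, and put $\mathcal R=(1+J)\mathcal Z(1+J)$. By (16), $[\mathcal R]\le4e^{2d}\|\zeta\|_2$. Pointwise,
$$|\dot J-\mathcal V|\le d^2(2J^2+J^3)+\mathcal R,\qquad|\dot J|\le d^2(J+2J^2+J^3)+\mathcal R.$$
Hence
$$[\dot J-\dot{\mathcal K}]\le Cd^24^{-d/4},\qquad[\dot J]\le Cd^22^{-d/4}.\tag{22}$$

*Step 3: the three terms of (21).* Since $V(0)=0$,
$$\dot J(x,x)=2t(J\mathcal V)(x,x)+t^2(J\mathcal VJ)(x,x).$$
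The last term is at most $mJ^3(x,x)$ in absolute value. By (16) and (20),
$$\dot J(x,x)\approx2t\int_W(K\dot K)(x-y)\,dy,\qquad|\dot J(x,x)|\le Cd^22^{-d/2}.$$

For the second term, (17) gives $\mathbb E\|PLe_x\|^2\le\langle Le_x,JLe_x\rangle\le[\dot J]^2$. Also $\langle Le_x,(P-T)e_x\rangle=\langle PLe_x,(P-T)e_x\rangle$. So (18) and (22) yield
$$\langle Le_x,Pe_x\rangle\approx\sum_{y\in X_t}\dot J(x,y)J(x,y)\approx\sum_{y\in X_t}(K\dot K)(x-y).$$

For the third term, (18) and $\|L\|\le m$ give
$$\langle Pe_x,LPe_x\rangle\approx\langle Te_x,LTe_x\rangle=\sum_{y,z\in X_t}J(x,y)\dot J(y,z)J(z,x).$$
The terms with $y=z$ have total expected absolute value at most $Cd^22^{-d}$. The others contribute at most
$$d^2(J^3+2J^4+J^5)(x,x)+e^d[\mathcal R][J]\le Cd^23^{-d/2}.$$
Thus the third term is $\approx0$.

Altogether $\dot b_t(x)\approx-2\Lambda_{K\dot K}(x)$, and (15) completes the proof. ∎

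### 4.3. Control of the matching number

**Lemma 7.** *There is a universal $v>0$ such that, for $W=B(R)$, $A\in\mathcal S_R$ and $A'\in\mathcal S$,*
$$\mathbb E_{A'}\nu_{A,A'}-\mathbb E_A\nu_{A,A'}\ge cn\varepsilon_d\min\{1,\delta(A,A')\}.$$
*If $\mathbb P_{A'}$ is replaced by $\Pi$, and $K_{A'}$ by $\mathbf 1_{\{0\}}$, the difference is at least $cn\varepsilon_d$.*

*Proof.* Let $v\le1/12$. Until the last step, constants do not depend on $v$. Write $\nu=\nu_{A,A'}$.

Every $x\in D_{A,A'}$ satisfies $\|x\|\le R/(2\sqrt d)$. Hence $|W\setminus(W+x)|\le n\sqrt d\,\|x\|/R\le n/2$. This overlap bound survives the reduction to $A=I$, which we now make.

Put $Q=A'^{-1}-I$ and $\xi(x)=\pi x^\top Qx$, so that $K':=K_{A'}=Ke^{-\xi}$. Let $\sigma$ be the root mean square of $\xi$ on the sphere of radius $r(v)$, and let $\bar\sigma=\min(1,\sigma)$. By (14),
$$\bar\sigma\ge cv\min(1,\|Q\|_{\rm F})\ge c'v\min\{1,\delta(I,A')\}.\tag{23}$$
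On this sphere, $\|\xi\|_q\le(q-1)\sigma$ for $q\ge2$. This follows from Gaussian hypercontractivity for quadratic polynomials, since the length and direction of a standard Gaussian vector are independent.

*Step 1: expansion.* Define $\mu(S)=\sum_{U\subset S}(-1)^{|S\setminus U|}\nu(U)$, so that $\nu(X)=\sum_{S\subset X}\mu(S)$. The Lipschitz property gives $|\mu(S)|\le2^{|S|-1}$. Since $\nu$ is additive over connected components, $\mu(S)=0$ unless $S$ is connected and $|S|\ge2$. On an edge, $\mu=1$. Thus
$$\mathbb E_{A'}\nu-\mathbb E_I\nu=\sum_{k\ge2}\frac1{k!}\int_{W^k}\mu\,(\rho'_k-\rho_k),\tag{24}$$
and the series converges absolutely.

*Step 2: pairs.* Since $\det A'=1$, we have $\operatorname{tr}Q\ge0$. So $\xi$ has nonnegative mean on the sphere. With $\|\xi\|_4\le3\sigma$, this gives $\mathbb E\xi_+\ge\sigma/18$. By the Paley–Zygmund inequality, $\xi\ge\sigma/36$ on a fixed proportion of the sphere.

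Integrate over radii between $r(v/2)$ and $r(v)$. The term $k=2$ of (24) is at least
$$\frac n4\,w(v)\int_{B(r(v))}(1-e^{-2\xi})_+\ \ge\ cn\,v\,w(v)\,\bar\sigma.\tag{25}$$

*Step 3: larger sets.* Let $G$ be positive semidefinite with unit diagonal. All its minors are at most $1$ in absolute value. For $i\ne j$, expanding the $(i,j)$ cofactor along the row indexed by $j$ bounds it by $\sum_{l\ne j}|G_{jl}|$. Interpolating linearly between the two kernel matrices therefore gives
$$|\rho'_k-\rho_k|\le\sum_j\sum_{i\ne j}\sum_{l\ne j}|K-K'|(x_i-x_j)\,(K+K')(x_l-x_j).\tag{26}$$

A connected graph on $k$ labeled vertices contains one of $k^{k-2}$ spanning trees. Fix a tree. The integral of (26) over configurations containing it is at most $nv^{k-1}$ times an expectation, in which the increments along the tree are independent and uniform on $B(r(v))$.

Under this law, each difference $Z=x_i-x_j$ with $i\ne j$ is isotropic, has density at most $1/v$, and satisfies $\|Z\|\le kr(v)$. Both $K^2$ and $K'^2$ have decreasing rearrangement $w$. Hence
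$$\mathbb EK(Z)^{9/4},\ \mathbb EK'(Z)^{9/4}\le\frac1v\int_0^vw(u)^{9/8}du\le Cw(v)^{9/8}.$$
The last inequality follows from (13) when $d\ge d_0$, and from $w(v)\ge\varepsilon_d\ge c$ otherwise.

Also $\|\xi(Z)\|_{18}\le17k^2\sigma$ and $|K-K'|\le\min(1,|\xi|)(K+K')$. Hölder's inequality with $\frac12=\frac1{18}+\frac49$ gives
$$\|(K-K')(Z)\|_2\le Ck^2\bar\sigma\sqrt{w(v)}.$$
By Cauchy–Schwarz, the expectation of (26) is at most $Ck^5w(v)\bar\sigma$. The terms $k\ge3$ of (24) thus have total absolute value at most
$$Cn\,w(v)\,\bar\sigma\sum_{k\ge3}\frac{k^{k+3}(2v)^{k-1}}{k!}\le Cn\,v^2w(v)\,\bar\sigma.$$

For a small universal $v$, this is at most half the right side of (25). Now use $w(v)\ge\varepsilon_d$ and (23). In the Poisson case $K'=0$ almost everywhere, and the same estimates hold with $\bar\sigma=1$. ∎

## 5. Estimation error

**Theorem 8.** *Let $d\ge2$ and $W=B(R)$.*

1. *Suppose that $R\ge2d$ and $\eta:=\varepsilon+d\sqrt{(\log n)/n}\le c\varepsilon_d$. There is a net $\mathcal N$, depending only on $d$ and $R$, such that the estimator (2) satisfies $\delta(\hat A,A)\le C\eta/\varepsilon_d$ with probability at least $1-1/n$. This holds for every $A\in\mathcal S_R$ and every $\varepsilon$-corruption.*
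2. *Let $R>0$, and let $A,A'\in\mathcal S$ satisfy $\varepsilon\ge C\varepsilon_d\min\{1,\delta(A,A')\}$. There are $\varepsilon$-corruptions of $\mathbb P_A$ and $\mathbb P_{A'}$, using only deletions, whose laws are within $1/10$ in total variation. Under one of them, any estimator has error at least $\delta(A,A')/2$ with probability at least $9/20$.*

*In particular, for $R\ge2d$ and $\varepsilon\le\varepsilon_d$, every estimator has error at least $c\varepsilon/\varepsilon_d$ with probability at least $9/20$, for some $A\in\mathcal S_R$ and some corruption.*

*Proof.* (1) We have $n\ge(2R/\sqrt d)^d$. So the eigenvalues of every matrix in $\mathcal S_R$ lie in $[n^{-2},n]$. A Frobenius net of mesh $n^{-5/2}/2$ then has $\delta$-mesh at most $n^{-1/2}$. Choose such a net $\mathcal N\subset\mathcal S_R$ with $\log|\mathcal N|\le Cd^2\log n$.

By (T3) and a union bound, with probability at least $1-1/n$ every statistic $\nu$ in (2) satisfies
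$$|\nu(X)-\mathbb E_A\nu|\le Cd\sqrt{n\log n}.$$
Corruption changes each statistic by at most $\varepsilon n$.

Let $A^*\in\mathcal N$ be closest to $A$. By Lemma 6, $|\mathbb E_A\nu-\mathbb E_{A^*}\nu|\le C\sqrt n$. The criterion in (2) is therefore at most $Cn\eta$ at $A^*$, and hence also at $\hat A$. Lemma 7, applied to $\nu_{A^*,\hat A}$, gives
$$\min\{1,\delta(A^*,\hat A)\}\le C\eta/\varepsilon_d.$$
The right side is less than $1$ when $c$ is small. The triangle inequality finishes the proof.

(2) By Theorem 4, there is a coupling with $\mathbb E|X\triangle X'|\le\varepsilon n/10$. Under either hypothesis, the adversary draws the other configuration from its conditional law. It outputs $X\cap X'$ if $|X\triangle X'|\le\varepsilon n$, and leaves the data unchanged otherwise.

By Markov's inequality, the two outputs agree with probability at least $9/10$. The estimation bound follows because the open balls of radius $\delta(A,A')/2$ around $A$ and $A'$ are disjoint.

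For the last assertion, take $A=I$ and $\delta(I,A')=2c\varepsilon/\varepsilon_d\le1$. Then $\|A'\|_{\rm op}\le e$, so both matrices belong to $\mathcal S_R$. ∎
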